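# Spectral risk measures: the optimal order of quadrature for smooth costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We approximate a spectral risk measure, whose defining measure has a bounded density, by a fixed convex combination of $N$ average values-at-risk. The cost is a function of $d$ random inputs with $k$ bounded derivatives. For $k>d$, we prove that the optimal worst-case error is $N^{-3+d/k}$, up to a logarithm, when the input density has $k-d$ bounded derivatives and the law of the cost satisfies a Cheeger-type inequality, both with sufficiently large constants. The upper bound covers uniformly distributed inputs. For those inputs, we show that order two is optimal when $k\le d$, and that for $k>d$ the term $d/k$ cannot be lowered below $(1-5/\sqrt d)\,d/k$. No rule exceeds order three, even for quadratic costs.

**Keywords** Risk measures · Average value-at-risk · Quadrature · Lower bounds · Sard's theorem

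**Mathematics Subject Classification** 41A55 · 65D32 · 90C15

## 1 Introduction

In simulation-based design, the uncertain cost $J(z)$ of a decision $z$ is often a smooth function of finitely many random inputs. A risk-averse decision solves

$$\min_{z\in Z_{\rm ad}}\mathcal R(J(z)),\tag{1}$$

where we take $\mathcal R$ to be a spectral risk measure [1],

$$\mathcal R(X)=\int_0^1\mathrm{AVaR}_\beta(X)\,d\mu(\beta),\qquad \mathrm{AVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1F_X^{-1}(u)\,du.\tag{2}$$

Kouri [12] replaces the probability measure $\mu$ by a quadrature rule with positive weights. This preserves convexity and adds one optimization variable per node. His generalized trapezoidal rule, which extends work of Kiefer [10] and Novak [15], has order one and is optimal for bounded increasing integrands.

The integrand in (2) has more structure than monotonicity. Since $(1-\beta)\mathrm{AVaR}_\beta(X)$ is concave in $\beta$, classical quadrature for convex functions [4,16] leads to order two for bounded $X$. We ask how much more can be gained when $X=f(\xi)$, where $f$ has $k$ bounded derivatives on $[0,1]^d$. Existing analyses of discretized spectral risk measures, such as [13,17], rely on regularity of the spectrum or of the law of $X$. Smoothness of $f$ does not make that law smooth, because each critical value of $f$ can produce a singularity or an atom.

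Our contribution has two parts, both for $\mu$ with bounded density: (i) we construct one sequence of rules, independent of $k$ and $d$, that attains the upper bounds in the following table; and (ii) we prove the lower bounds for every convex combination of $N$ AVaRs fixed in advance. The last row refers to the class $\mathcal G_{k,d}$ of Sect. 3, with a sufficiently large constant $\Lambda$.

| Inputs | Smoothness | Lower bound | Upper bound |
|---|---|---|---|
| Uniform | $k<d$ | $N^{-2}$ | $N^{-2}$ |
| Uniform | $k=d$ | $N^{-2}(\log N)^{-d}$ | $N^{-2}$ |
| Uniform | $k>d$ | $N^{-3+(1-5/\sqrt d)_+d/k}$ | $N^{-3+d/k}\log N$ |
| $C^{k-d}$ density, cost satisfying (4) | $k>d$ | $N^{-3+d/k}$ | $N^{-3+d/k}\log N$ |

For uniform inputs, smoothness therefore raises the order above two if and only if $k>d$. Apart from the classical upper bound $N^{-2}$, these estimates are new to our knowledge.

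The closest earlier work lies in real analysis. The exponent $d/k$, and the use of local Taylor polynomials, come from Yomdin's quantitative Sard theorem [21]. That theorem counts near-critical values, whereas we must also control the relative variation of the density between them. Almgren and Lieb [2] found a Sard-type threshold for the continuity of rearrangement. Cianchi [5] studied second derivatives of rearrangements in one variable, and Kosov [11] proved fractional smoothness for laws of polynomials. Our lower bounds adapt Whitney's construction [20] and Bakhvalov's averaging over signs [3]. For uniform inputs they also use a polynomial whose law becomes more singular under perturbation, in the spirit of Varchenko's example [19].

Sections 2 and 3 fix notation and define the classes of costs. Section 4 proves a cancellation estimate for the law of a smooth cost, and Sect. 5 applies it to quadrature. Section 6 contains the lower bounds, and Sect. 7 transfers all bounds to problem (1).

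## 2 Notation and terminology

Throughout, $k,d\ge1$ and $N\ge2$ are integers, and $\|f\|_k$ is the largest supremum norm of a partial derivative of $f$ of order at most $k$. Positive constants $c,C$ depend only on $k$, $d$ and the constants $W,\Lambda$ introduced below. We write $a\asymp b$ when $cb\le a\le Cb$. Lebesgue measure on $\mathbb R$ is $m$, and $|S|$ is the volume of a set $S$.

For a signed measure $\nu$ and a bounded interval $I$, let $\|\nu\|_I$ be the total variation of $\nu$ on $I$, and set

$$\Delta(\nu,I):=\big\|\nu-\nu(I)|I|^{-1}m\big\|_I .$$

This is a seminorm in $\nu$, and $\Delta(\nu,I)\le2\|\nu-sm\|_I$ for every constant $s$. For $\nu\ge0$ and $\tau,\eta>0$, define

$$\Omega_{\tau,\eta}(\nu):=\sum_{i\in\mathbb Z}\frac{\Delta(\nu,H_i)}{\nu(H_i)+\eta},\qquad H_i:=(i\tau,(i+2)\tau].$$

Each summand is at most $2$, and $\Omega_{\tau,\eta}$ is subadditive on nonnegative measures.

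*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [8]. Definable functions are Borel, and definability is preserved by composition, differentiation, infima and upper limits. We use two further facts.

- **(D1)** The volume of the members of a semialgebraic family of bounded sets is a definable function of the parameters [7], [6, Th. 1.3].
- **(D2)** If $g(a,t)$ is definable, with $t\in\mathbb R$, then there is a number $C_g$ with the following property. For every $a$, after deleting at most $C_g$ points, $g(a,\cdot)$ is monotone and $C^1$ on each remaining interval [9, Sect. 4].

## 3 Risk measures and smooth costs

The following assumption is in force for the rest of the paper.

**Assumption 1** The probability measure $\mu$ has a Lebesgue density $w\le W<\infty$.

It holds for the risk measure of the superquantile quadrangle and for the beta distribution used in [12, Sect. 8.2].

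An *$N$-point rule* is a probability measure $\mu_N$ supported on at most $N$ nodes in $[0,1)$. Its risk measure is $\mathcal R_N$. For a class $\mathcal C$ of random variables, set

$$e(\mu_N,\mathcal C):=\sup_{X\in\mathcal C}|\mathcal R(X)-\mathcal R_N(X)|,\qquad E_N(\mathcal C):=\inf_{\mu_N}e(\mu_N,\mathcal C).$$

We write $d\kappa=d\mu/(1-\beta)$ and $d\kappa_N=d\mu_N/(1-\beta)$. If $|X|\le A$, then $F_X^{-1}(u)=A-\int_{-A}^A\mathbf 1\{u\le F_X(t)\}\,dt$, and so

$$\mathrm{AVaR}_\beta(X)=A-\frac1{1-\beta}\int_{-A}^A(F_X(t)-\beta)_+\,dt.\tag{3}$$

Let $\mathcal U_{k,d}$ consist of the costs $X=f(\xi)$ with $\|f\|_k\le1$ and $\xi$ uniform on $[0,1]^d$.

For $k>d$ and a fixed $\Lambda\ge d$, let $\mathcal G_{k,d}$ consist of the costs $X=f(\xi)$ such that $\|f\|_k\le1$, the input $\xi$ has a density $\pi$ on $[0,1]^d$ with $\|\pi\|_{k-d}\le\Lambda$, and the law $\nu$ of $X$ satisfies

$$\Lambda\,d\nu(t)\ge F_X(t)(1-F_X(t))\,dt.\tag{4}$$

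The Cheeger-type inequality (4) excludes gaps in the law of $X$ but allows atoms. It is automatic for uniform inputs.

**Lemma 1** *If $k>d$, then $\mathcal U_{k,d}\subset\mathcal G_{k,d}$.*

*Proof* Let $s<t$, let $g=\min\{\max\{f,s\},t\}$, and let $\xi'$ be an independent copy of $\xi$. Changing one coordinate at a time gives

$$2\int_s^tF_X(1-F_X)\,dm=\mathbb E|g(\xi)-g(\xi')|\le\sum_{j=1}^d\mathbb E|\partial_jg(\xi)|\le d\cdot\nu((s,t)).$$

This implies (4). □

## 4 The distribution of a smooth cost

We first decompose the cube into curves of bounded length, each parametrized by the value of a given polynomial. The construction is a definable version of Rosenblatt's transformation [18].

**Lemma 2** *Let $P,p$ be polynomials of degree at most $k$, with $P$ nonconstant and $p>0$ on $[0,1]^d$. There are Borel maps $\sigma:\mathbb R\to[0,\infty)$ and $\Gamma:\mathbb R\times(0,1)^d\to[0,1]^d$ such that*

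$$\int_{[0,1]^d}\Phi(P(x),x)\,p(x)\,dx=\int_{(0,1)^d}\int_{\mathbb R}\Phi(t,\Gamma(t,v))\,\sigma(t)\,dt\,dv\tag{5}$$

*for all bounded Borel $\Phi$. Each of the functions $\sigma$ and $\Gamma_j(\cdot,v)$ is monotone and $C^1$ on the intervals left after deleting at most $C$ points. The bound $C$ is independent of $P$, $p$ and $v$.*

*Proof* Since $\nabla P\ne0$ almost everywhere, the image of $p\,dx$ under $P$ has a density. Let $\sigma$ be the derivative of $t\mapsto\int_{\{P\le t\}}p\,dx$ where it exists, and zero elsewhere.

Let $\xi$ have density proportional to $p$, and put $Y_j=(P(\xi),\xi_1,\dots,\xi_{j-1})$. Define

$$G_j(y,s)=\limsup_{\epsilon\downarrow0}\mathbb P\big(\xi_j\le s\ \big|\ |Y_j-y|\le\epsilon\big),\qquad \gamma_j(y,u)=\inf\{s\in[0,1]:G_j(y,s)\ge u\},$$

where conditioning on a null event gives the value one. The function $G_j(y,\cdot)$ is nondecreasing. Ratios of measures of shrinking balls converge almost everywhere to the Radon–Nikodym derivative [14, Th. 2.12]. Hence, for almost every value $y$ of $Y_j$, the function $G_j(y,\cdot)$ agrees at all rationals with the conditional distribution function of $\xi_j$. For such $y$, $\gamma_j(y,\cdot)$ is the conditional quantile function. The recursion

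$$\Gamma_j(t,v)=\gamma_j\big((t,\Gamma_1(t,v),\dots,\Gamma_{j-1}(t,v)),v_j\big)$$

therefore yields (5).

Every integral used in these definitions is the volume of a semialgebraic region under the graph of $p$. By (D1), $\sigma$ and $\Gamma$ are definable jointly in $t$, $v$ and the coefficients of $P$ and $p$. The last assertion follows from (D2). □

These curves show that a Lipschitz perturbation of a polynomial has an almost constant density on most unit intervals.

**Lemma 3** *Let $P,p$ be polynomials of degree at most $k$, with $p>0$ on $[0,1]^d$. Let $g$ and $b$ be $1$-Lipschitz, with $|g|\le1$ and $1\le b\le3$. If $\nu$ is the image of $bp\,dx$ under $P+g$, then for all $\eta>0$,*

$$\Omega_{1,\eta}(\nu)\le C\mathcal L,\qquad\mathcal L:=\log(2+\nu(\mathbb R)/\eta).$$

*Proof* If $P$ is constant, at most five summands are nonzero. Otherwise, take $\sigma$ and $\Gamma$ from Lemma 2, and put $H_i^*=[i-2,i+4]$.

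For all but $C$ indices $i$, the function $\sigma$ is monotone on $[i-3,i+5]$. For these indices, $\sigma\le\int\sigma\,dm\le\nu(\mathbb R)$ on $H_i^*$. By piecewise monotonicity, the oscillations $a_i$ of $\log(\sigma+\eta)$ on these $H_i^*$ have sum at most $C\mathcal L$. We discard the exceptional indices and those with $a_i>1$, which together contribute at most $C\mathcal L$. For a remaining index, put $s=\sigma(i)$. Then

$$|\sigma-s|\le2a_i(s+\eta)\quad\text{on }H_i^*.\tag{6}$$

Let $l_i(v)$ be the length of $\Gamma(\cdot,v)$ over $H_i^*$ if this curve is $C^1$ there, and let $l_i(v)=1$ otherwise. Lemma 2 gives $\sum_il_i(v)\le C$.

Let $\varphi$ be a Borel function that vanishes outside $H_i$ and satisfies $|\varphi|\le1$. Put $T(t)=t+g(\Gamma(t,v))$, so that $\varphi\circ T$ vanishes outside $H_i^*$. We claim that

$$\left|\int_{H_i^*}\varphi(T)\,b(\Gamma)\,\sigma\,dt-s\,b(\Gamma(i,v))\int\varphi\,dm\right|\le C(a_i+l_i(v))(s+\eta).\tag{7}$$

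If the curve is not $C^1$ on $H_i^*$, both terms are at most $C(s+\eta)$ in absolute value. If it is $C^1$, then (6) and the Lipschitz bound on $b$ allow us to replace $b(\Gamma)\sigma$ by the constant $s\,b(\Gamma(i,v))$. The values of $T$ at the endpoints of $H_i^*$ enclose $H_i$, so $\int_{H_i^*}\varphi(T)T'\,dt=\int\varphi\,dm$. Since $\int_{H_i^*}|T'-1|\,dt\le l_i(v)$, the claim follows.

Integrating (7) in $v$ and using (5), we obtain a constant $s'\ge s$ with

$$\|\nu-s'm\|_{H_i}\le\epsilon_i(s+\eta),\qquad\epsilon_i:=C\Big(a_i+\int l_i(v)\,dv\Big).$$

If $\epsilon_i\le1/2$, then $\nu(H_i)+\eta\ge(s+\eta)/2$, so the $i$th summand of $\Omega_{1,\eta}(\nu)$ is at most $4\epsilon_i$. The same bound is trivial if $\epsilon_i>1/2$. Finally, $\sum_i\epsilon_i\le C\mathcal L$. □

We can now prove the estimate behind the upper bound.

**Proposition 1** *Let $k>d$, $X\in\mathcal G_{k,d}$, $0<\epsilon<1/2$ and $0<h\le1/2$. Let $K:[0,1]\to[-1,1]$ be continuous and vanish outside $(\epsilon,1-\epsilon)$. If $K_1(u):=\int_0^uK\,dm$ satisfies $|K_1|\le h$, then*

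$$\left|\int_{\mathbb R}K(F_X(t))\,dt\right|\le C\epsilon^{-1}h^{1-d/k}\log(1/h).$$

*Proof* Write $F=F_X$ and let $\nu$ be the law of $X$. Divide $[0,1]^d$ into cubes $Q=x_Q+r[0,1]^d$, where $r=1/\lceil h^{-1/k}\rceil$. Expand $f(x_Q+rx)$ to degree $k-1$ and $r^d\pi(x_Q+rx)$ to degree $k-d-1$. On $[0,1]^d$, both Taylor remainders have supremum norm and Lipschitz constant at most $C_0r^k$, with $C_0=C_0(k,d,\Lambda)\ge1$. Set

$$\lambda=\epsilon/(2\Lambda),\qquad\eta=3C_0r^k,\qquad\tau=\eta/\lambda\ge\eta.$$

We first show that

$$\Omega:=\Omega_{\tau,\eta}(\nu)\le Ch^{-d/k}\log(1/h).\tag{8}$$

After adding $2\eta/3$ to the second Taylor polynomial, we can write

$$f(x_Q+rx)=\tau(P(x)+g(x)),\qquad r^d\pi(x_Q+rx)=p(x)-\tfrac\eta3b(x),$$

with $P,p,g,b$ as in Lemma 3. The contribution of $Q$ to $\nu$ is $\nu_Q=\nu'-\nu''$, where $\nu'$ and $\nu''$ are the images of $p\,dx$ and $\frac\eta3b\,dx$ under $\tau(P+g)$. All three measures are nonnegative, and $\nu''(\mathbb R)\le\eta$. Hence both $\nu'(H_i)+\eta$ and $\nu''(H_i)+\eta$ are at most $2(\nu_Q(H_i)+\eta)$. Lemma 3, rescaled by $\tau$, gives

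$$\Omega_{\tau,\eta}(\nu_Q)\le2\Omega_{\tau,\eta}(\nu')+2\Omega_{\tau,\eta}(\nu'')\le C\log(1/h).$$

Summing over the $r^{-d}$ cubes proves (8).

The integrand $K\circ F$ vanishes outside $I=[F^{-1}(\epsilon),F^{-1}(1-\epsilon))$, and (4) gives $\nu\ge\lambda m$ on $I$. The intervals $I_i=(i\tau,(i+1)\tau]$ contained in $I$ cover it up to a set of length at most $2\tau$. For these intervals, put $\rho_i=\nu(I_i)/\tau\ge\lambda$, and let $\omega_i$ be the $i$th summand of $\Omega$. We claim that

$$\Delta(\nu,I_i)\le16\,\omega_i\,\nu(I_i),\qquad|\rho_i^{-1}-\rho_{i+1}^{-1}|\le8\omega_i/\lambda,\tag{9}$$

where the second inequality requires $I_{i+1}\subset I$.

Both inequalities are trivial if $\omega_i>1/4$, so suppose $\omega_i\le1/4$. Since $\nu(H_i)\ge\lambda\tau=\eta$,

$$|\nu(I_i)-\nu(I_{i+1})|\le\Delta(\nu,H_i)\le2\omega_i\nu(H_i)\le\tfrac12\nu(H_i).$$

Thus $\nu(H_i)\le4\nu(I_i)$ and $\Delta(\nu,H_i)\le8\omega_i\nu(I_i)$, which implies (9).

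Let $\bar K(t)$ be the mean of $K$ over $[F(t-),F(t)]$. It equals $K(F(t))$ except at the countably many atoms of $\nu$. The substitution $t=F^{-1}(u)$ gives

$$\int_{I_i}\bar K\,d\nu=K_1(F((i+1)\tau))-K_1(F(i\tau)).$$

By (9), replacing $dt$ by $\rho_i^{-1}d\nu$ in $\int_{I_i}\bar K\,dt$ causes an error of at most $16\omega_i\tau$. Summation by parts and the second inequality in (9) now yield

$$\left|\int K(F(t))\,dt\right|\le2\tau+16\tau\Omega+\frac h\lambda(2+8\Omega).$$

Since $\tau\le Ch/\lambda$, the result follows from (8). □

## 5 Quadrature approximation

We use a composite two-point Gauss rule for $\kappa$ on a graded mesh. For $N<34$, any rule will do. For $N\ge34$, put $n=\lfloor N/17\rfloor$ and $j_*=\lceil3\log_2n\rceil$. For $1\le j\le j_*$, divide each of the blocks

$$[2^{-j-1},2^{-j}]\quad\text{and}\quad[1-2^{-j},1-2^{-j-1}]$$

into $\lceil n/j^2\rceil$ equal cells. On each cell of positive mass, let $\kappa_N$ be the two-point Gauss rule for $\kappa$. It has positive weights and integrates cubic polynomials exactly. In particular, $d\mu_N=(1-\beta)\,d\kappa_N$ gives the cell the same mass as $\mu$.

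We place the mass of $\mu$ outside the blocks at the additional node $1/2$. The result is a probability measure with at most $4(2n+j_*)+1\le N$ nodes. It does not depend on $k$, $d$ or $\Lambda$.

**Theorem 1** *Under Assumption 1, this rule satisfies $|\mathcal R(X)-\mathcal R_N(X)|\le CN^{-2}$ whenever $|X|\le1$. If $k>d$, then*

$$e(\mu_N,\mathcal U_{k,d})\le e(\mu_N,\mathcal G_{k,d})\le CN^{-3+d/k}\log N.$$

*Proof* The mass outside the blocks is at most $Wn^{-3}$, so moving it causes an error of at most $2Wn^{-3}$. We ignore the additional node from now on.

Consider a block $B$ of index $j$, with cell length $h\le2^{-j}j^2/n$. By (3), its contribution to the error is $-\int_{-1}^1K(F_X(t))\,dt$, where

$$K(u)=\int_B(u-\beta)_+\,d(\kappa-\kappa_N)(\beta),\qquad K_1(u)=\frac12\int_B(u-\beta)_+^2\,d(\kappa-\kappa_N)(\beta).$$

By exactness, only a cell containing $u$ in its interior contributes to these integrals. The density of $\kappa$ on $B$ is at most $2^{j+1}W$. Hence $K$ vanishes outside the interior of $B$, and

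$$|K|\le2^{j+1}Wh^2,\qquad|K_1|\le2^{j+1}Wh^3.$$

The first bound shows that the block contributes at most $C2^{-j}j^4n^{-2}$. For $X\in\mathcal G_{k,d}$, apply Proposition 1 to $K/(2^{j+1}Wh^2)$ with $\epsilon=2^{-j-1}$. The block then contributes at most

$$C4^jh^{3-d/k}\log(1/h)\le C2^{-j(1-d/k)}j^6\,n^{-3+d/k}\log n.$$

Both estimates are summable in $j$. Lemma 1 completes the proof. □

## 6 Optimal quadrature: lower bounds

Put $\alpha=1/(24W)$, so that $\mu([6\alpha,1-6\alpha])\ge1/2$. The constants in this section do not depend on $\Lambda$.

### 6.1 Quadratic costs

For uniform $\xi$ and $0<b<1$, let $X_b=\frac12(\xi_1-b/2)^2$. These costs form a class $\mathcal Q$ contained in every $\mathcal U_{k,d}$.

**Proposition 2** *We have $E_N(\mathcal Q)\ge cN^{-3}$. Moreover, there is $c_0=c_0(W)>0$ such that $e(\mu_N,\mathcal Q)\le c_0$ implies $\mu_N([5\alpha,1-5\alpha])\ge1/4$.*

*Proof* The quantile function of $X_b$ equals $u^2/8$ for $u\le b$ and $(u-b/2)^2/2$ for $u\ge b$. Therefore

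$$\partial_b\mathrm{AVaR}_\beta(X_b)=-\frac1{2(1-\beta)}\int_{\max\{b,\beta\}}^1\Big(u-\frac b2\Big)\,du,\qquad\partial_b^2\mathrm{AVaR}_\beta(X_b)=\frac14+\frac{\beta\,\mathbf 1\{b>\beta\}}{4(1-\beta)}.$$

In the sense of distributions on $(0,1)$, the error $E(b)=\mathcal R(X_b)-\mathcal R_N(X_b)$ thus satisfies

$$E'''=\frac{b}{4(1-b)}\,(\mu-\mu_N).\tag{10}$$

Some open interval $I\subset[6\alpha,1-6\alpha]$ contains no node and has mass $\rho=\mu(I)\ge1/(2N+2)$. The third difference of $E$ across $I$, with step $|I|/3$, is the integral of $E'''$ against a quadratic B-spline. This spline is at least $\frac12\min\{\operatorname{dist}(b,\partial I),|I|/3\}^2$. Now $|I|\ge\rho/W$, and at least half the mass of $I$ lies at distance at least $\rho/(4W)$ from $\partial I$. Hence $8\sup|E|\ge c\rho^3$.

For the second assertion, take a smooth cutoff $\chi$ equal to one on $[6\alpha,1-6\alpha]$ and supported in $[5\alpha,1-5\alpha]$. Testing (10) against $4\chi(b)(1-b)/b$ gives $|\int\chi\,d(\mu-\mu_N)|\le C\sup|E|$. □

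**Remark 1** Without (4), no smoothness would give an order above two. A density with two bumps, and a function $f$ that is constant on each, produce a two-point law with an arbitrary probability $u$. By (3), the error is a fixed multiple of $\int(u-\beta)_+\,d(\kappa-\kappa_N)$. A second difference across the interval $I$ above then gives the lower bound $cN^{-2}$.

### 6.2 An averaging principle

The next lemma turns $M$ small perturbations of a distribution function into a lower bound. When a perturbation meets a node, the rule responds to it much more strongly than $\mathcal R$ does.

**Lemma 4** *Let $\mathcal C\supset\mathcal Q$ be a class of random variables bounded by one. Let $A\ge1$, $M\in\mathbb N$ and $\theta,\ell>0$. Fix Borel functions $G,D_1,\dots,D_M$ and disjoint intervals $T_1,\dots,T_M$ of length $\ell$. Suppose that for all $u\in[4\alpha,1-4\alpha]$ and $s\in\{-1,0,1\}^M$ there is a random variable $X_{u,s}$, with $X_{u,s}/A\in\mathcal C$, whose distribution function is $F_{u,s}=F_{u,0}+\sum_js_jD_j$. Suppose also that:*

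- *(L1) on $T_j$, we have $F_{u,0}=u+G$, $|G|\le\alpha/2$ and $|D_j|\ge\theta$;*
- *(L2) $\sum_j\operatorname{osc}_{T_j}G\le AM\theta$, and $\int D_j^2\,dm\le A\theta^2\ell$ for every $j$;*
- *(L3) $F_{u,s}\le1-\alpha$ wherever some $D_j$ is nonzero.*

*Then there is $c_A=c_A(A,W)>0$ such that $N\theta\le c_A$ implies $E_N(\mathcal C)\ge c_A\min\{1,M\theta^2\ell\}$.*

*Proof* Fix a rule. By Proposition 2, we may assume that $\mu_N([5\alpha,1-5\alpha])\ge1/4$. We may also assume that $\theta\le\alpha/2$.

Given $u$, call $j$ *active* if $|u+G(t)-\beta|<\theta$ for some $t\in T_j$ and some node $\beta$. The set of $u$ for which $j$ is active has measure at most $N(\operatorname{osc}_{T_j}G+2\theta)$. Thus the number $n(u)$ of active indices satisfies

$$\int n(u)\,du\le(A+2)NM\theta.\tag{11}$$

Let $s_j$ be independent random signs for active $j$, and zero otherwise. Put $D=\sum_js_jD_j$. By (3),

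$$S:=2\mathcal R(X_{u,0})-\mathcal R(X_{u,s})-\mathcal R(X_{u,-s})=\iint\big(|D(t)|-|F_{u,0}(t)-\beta|\big)_+\,d\kappa(\beta)\,dt.$$

The corresponding quantity $S_N$ for $\mathcal R_N$ satisfies the same identity with $\kappa_N$. Moreover, $S_N-S\le4A\,e(\mu_N,\mathcal C)$.

By (L3), only $\beta\le1-\alpha$ contributes to $S$. Hence (L2) gives

$$\mathbb E S\le\frac W\alpha\,\mathbb E\int D^2\,dm\le\frac{WA}\alpha\,n(u)\,\theta^2\ell.$$

Next, let $t\in T_j$ and let $\beta$ be a node. If $j$ is active, Jensen's inequality conditional on $s_j$ gives

$$\mathbb E\big(|D(t)|-|F_{u,0}(t)-\beta|\big)_+\ge\big(\theta-|u+G(t)-\beta|\big)_+.$$

If $j$ is inactive, the right side is zero, so the inequality still holds. Since $\kappa_N\ge\mu_N\ge0$, we conclude that

$$4A\,e(\mu_N,\mathcal C)\ge\sum_j\int_{T_j}\int\big(\theta-|u+G(t)-\beta|\big)_+\,d\mu_N(\beta)\,dt-\frac{WA}\alpha\,n(u)\,\theta^2\ell.$$

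Integrate over $u\in[4\alpha,1-4\alpha]$. For $\beta\in[5\alpha,1-5\alpha]$, the first integrand has integral $\theta^2$. Together with (11), this yields

$$4A\,e(\mu_N,\mathcal C)\ge M\theta^2\ell\left(\frac14-\frac{WA(A+2)}\alpha N\theta\right),$$

which proves the lemma. □

The perturbations will be placed on the plateaus of a Whitney-type function.

**Lemma 5** *Let $1\le q\le d$, $L\ge1$ and $M=2^{qL}$. Put*

$$\tau=\frac\alpha4\cdot\begin{cases}M^{-1},&k<q,\\M^{-1}L^{-k},&k=q,\\M^{-k/q},&k>q.\end{cases}$$

*There is a smooth function $\phi:\mathbb R^q\to[0,(M-1)\tau]$, supported in $[1-\alpha/8,1]^q$, with $\|\phi\|_k\le C$. This cube contains disjoint cubes $Q_1,\dots,Q_M$ of common side $2r\asymp2^{-L}$ such that $\phi=t_j:=(j-1)\tau$ on $Q_j$.*

*Proof* By a fixed rescaling, it suffices to work in $[0,1]^q$. For $1\le i\le L$, let $2\gamma_i$ equal $2^{-i/k}$, $1/L$ or $2^{-(L-i)/k}$ in the three respective cases. Then $\gamma_i\le1/2$ and $\sum_i\gamma_i\le C$.

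Start from the unit cube. At step $i$, split every current cube into $2^q$ equal parts, numbered $n=0,\dots,2^q-1$, and shrink each part about its center by the factor $1-\gamma_i$. The new cubes have side comparable to $2^{-i}$. For each part, add $n2^{q(L-i)}\tau\chi$ to $\phi$, where the cutoff $\chi$ equals one on the shrunken cube and is supported in the interior of the part.

On the final cubes, $\phi/\tau$ takes each of the values $0,\dots,M-1$ once. The gradients of the cutoffs have disjoint supports. The derivatives of orders $1,\dots,k$ of a term added at step $i$ are bounded by $C2^{q(L-i)}\tau(2^i/\gamma_i)^k$, which is at most $C$ in each case. □

Fix a smooth function $B$, compactly supported in $(0,1)^q$, such that $|B|\le1$, $\int B\,dx=0$ and $B=-1$ on some cube $Q_*$. In each $Q_j$, select two subcubes of side $r$ with disjoint interiors. Given $0<\ell\le\tau/2$ and $s\in\{-1,0,1\}^M$, obtain $\phi_s$ from $\phi$ by adding a rescaled copy of $2\ell B$ on $1+s_j$ of the two subcubes of $Q_j$. Since $\tau\le Cr^k$,

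$$\|\phi_s\|_k\le C,\qquad|\phi_s|\le M\tau\le\alpha/4.$$

In each application below, the two subcubes are interchangeable, so the distribution function is affine in $s$. We always take $T_j=(t_j-\ell,t_j)$. The constant $A$ will be independent of $L$, and $\theta$ will be comparable to a negative power of $M$. We take the least $L$ above a fixed threshold for which $N\theta\le c_A$. Then $\theta\asymp1/N$.

### 6.3 The threshold and the sharp exponent

**Theorem 2** *Under Assumption 1,*

$$E_N(\mathcal U_{k,d})\ge c\cdot\begin{cases}N^{-2},&k<d,\\N^{-2}(\log N)^{-d},&k=d,\\N^{-1-k/d},&k>d.\end{cases}$$

*Proof* Take $q=d$ and $\ell=\tau/2$. Let $\zeta_1$ be a smooth cutoff equal to one on $[0,1-2\alpha]$ and zero on $[1-\alpha,1]$. Let $\zeta_2$ be a smooth cutoff equal to one on $[0,1-\alpha/4]$ and zero on $[1-\alpha/8,1]$. Set

$$f_{u,s}(x)=(x_1-u\zeta_1(x_1))\,\zeta_2(x_1)+\phi_s(x),\qquad X_{u,s}=f_{u,s}(\xi).\tag{12}$$

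Then $\|f_{u,s}\|_k\le C$. For $|t|\le\alpha/4$, the region $x_1\le1-\alpha/4$ contributes exactly $u+t$ to $F_{u,s}(t)$. The remaining region contributes at most $\alpha/4$, independently of $u$. Moreover,

$$D_j(t)=r^d\Big(\big|\{x\in[0,1]^d:2\ell B(x)\le t-t_j\}\big|-\mathbf 1\{t\ge t_j\}\Big).$$

This function is bounded by $r^d$ and supported in $[t_j-\tau,t_j+\tau]\subset[-\alpha/4,\alpha/4]$. On $T_j$, it is at least $\theta:=r^d|Q_*|\asymp1/M$. Since $G=F_{u,0}-u$ is nondecreasing on $[-\alpha/4,\alpha/4]$, its oscillations sum to at most $\alpha\le CM\theta$. Thus (L1)–(L3) hold. Lemma 4 gives $E_N\ge c\tau/N$ with $M\asymp N$. □

The plateaus in this proof have a large total probability. By reducing it, we can match Theorem 1.

**Theorem 3** *Let Assumption 1 hold and let $k>d$. There is $\Lambda_0=\Lambda_0(k,d,W)$ such that, for every $\Lambda\ge\Lambda_0$,*

$$cN^{-3+d/k}\le E_N(\mathcal G_{k,d})\le CN^{-3+d/k}\log N.$$

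*Proof* Only the lower bound remains. We keep $q=d$, $\ell=\tau/2$ and the functions (12), and change the density of $\xi$.

Fix a smooth probability density $\psi$ supported in $Q_*$. On each of the $2M$ selected subcubes, place a rescaled copy of $r^{k-d}\psi$. Each copy has mass $\theta:=r^k\asymp\ell$. For large $L$, we have $2M\theta\le\alpha/4$.

Let $\pi_1$ be smooth and nonincreasing, equal to one on $[0,1-5\alpha/2]$ and zero on $[1-2\alpha,1]$. Let $\pi_2$ be a smooth probability density supported in $(1-3\alpha,1-5\alpha/2)$. Define $\pi$ as the sum of the $2M$ copies and $\pi_1(x_1)+\gamma\pi_2(x_1)$, where $\gamma\in[0,1]$ makes the total mass one. Then $\|\pi\|_{k-d}\le C$.

The law of $X_{u,s}$ consists of the density $(\pi_1+\gamma\pi_2)(t+u)$ on $[-u,1-u]$ and atoms in $[-\alpha/4,\alpha/4]$. It satisfies (4) with constant one:

- for $t+u<0$, the distribution function vanishes;
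- for $0\le t+u\le1-5\alpha/2$, the density is at least one;
- for $1-5\alpha/2<t+u\le1$, we have $1-F_{u,s}(t)=\int_{t+u}^1\pi_1\,dm\le\pi_1(t+u)$.

Dividing a cost by $A\ge1$ preserves (4). Hence $X_{u,s}/A\in\mathcal G_{k,d}$ for suitable $A$ and $\Lambda_0\ge d$.

Here $D_j=\theta\mathbf 1_{[t_j-\tau,t_j)}$. On $[-\alpha/4,\alpha/4]$, the function $F_{u,s}(t)-u$ equals $t$ plus the mass of the atoms up to $t$. All atoms lie at multiples of $\tau$, so $\operatorname{osc}_{T_j}G=\ell$. Thus (L1)–(L3) hold. Since $M\asymp\theta^{-d/k}$, Lemma 4 gives

$$E_N(\mathcal G_{k,d})\ge cM\theta^3\ge cN^{-3+d/k}.\qquad\square$$

### 6.4 Uniform inputs above the threshold

When the inputs are uniform, we cannot reweight the plateaus. We instead use $2a$ of the variables to build a polynomial with a degenerate minimum on a small sphere, which has a similar effect.

**Theorem 4** *Let Assumption 1 hold and let $k>d$. For every even integer $a$ with $2\le a<d/2$,*

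$$E_N(\mathcal U_{k,d})\ge cN^{-3+\sigma_a},\qquad\sigma_a:=\left(\frac k{d-2a}+\frac1{a-1}\right)^{-1}.$$

*Proof* Use Lemma 5 with $q=d-2a$, and write the inputs as $(x,y)\in[0,1]^q\times[0,1]^{2a}$. Set

$$\delta=M\tau,\qquad\ell=\tfrac12\tau M^{-1/(a-1)}.$$

Then $\delta\to0$ as $L\to\infty$, while $(\delta/\ell)^{1-1/a}\asymp M$ and $\ell\asymp M^{-1/\sigma_a}$.

*The polynomial.* Let $y_0$ be the center of $[1-\alpha/8,1]^{2a}$, and put $\Psi(y)=(|y-y_0|^2-\delta^{1/a})^a$. The volume $V(t)$ of $\{\Psi\le t\}\subset\mathbb R^{2a}$ vanishes for $t\le0$. For $t>0$,

$$V(t)=v_a\big[(\delta^{1/a}+t^{1/a})^a-(\delta^{1/a}-t^{1/a})_+^a\big],$$

where $v_a$ is the volume of the unit ball. The derivative $V'$ is locally Lipschitz on $(0,\infty)$, and direct differentiation gives

$$V(t)\asymp M\ell\,(t/\ell)^{1/a},\qquad V'(t)\le C(t/\delta)^{1/a-1}\qquad(0<t\le3\delta),\tag{13}$$

$$|V''(t)|\le Ct^{-1}\big(1+(\delta/t)^{1-1/a}\big)\le CM/t\qquad(\text{a.e. }t\ge\ell).\tag{14}$$

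*The costs.* Let $O_0\subset O$ be the balls about $y_0$ of radii $\alpha/32$ and $\alpha/16$. Fix $c_1\in(0,\alpha/4)$ such that $\Psi\ge4c_1$ outside $O_0$ for all small $\delta$. Let $\chi_0$ be a smooth cutoff equal to one on $O_0$ and supported in $O$. Let $\chi_1$ be a smooth cutoff equal to one on $(-\infty,c_1]$ and zero on $[2c_1,\infty)$. Define

$$f_{u,s}(x,y)=\chi_0(y)\Psi(y)+(1-\chi_0(y))(y_1-u)+\chi_1(\Psi(y))\,\phi_s(x).$$

Then $\|f_{u,s}\|_k\le C$. This function equals $y_1-u$ for $y\notin O$, and it is at least $4c_1$ for $y\in O\setminus O_0$.

For small $\delta$ and $|p|\le\delta$, let $\Theta(\cdot,p)$ be the inverse of $v\mapsto v+\chi_1(v)p$. Its first and second derivatives in $(t,p)$ are uniformly bounded. It equals $t-p$ for $t\le c_1/2$ and $t$ for $t\ge2c_1$, and it lies in $[c_1/4,2c_1]$ in between. For $|t|\le2c_1$, we obtain

$$F_{u,s}(t)=u+t+\int_{[0,1]^q}V(\Theta(t,\phi_s(x)))\,dx,$$

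$$D_j(t)=r^q\int_{[0,1]^q}\big[V(\Theta(t,t_j+2\ell B(x)))-V(\Theta(t,t_j))\big]\,dx.$$

For $|t|>2c_1$, we have $D_j(t)=0$.

*Conditions (L1) and (L3).* For $|t|\le2c_1$, we have $F_{u,s}(t)\le u+2c_1+|O_0|\le1-\alpha$. On $T_j$,

$$G(t)=t+\int_{[0,1]^q}V(t-\phi_0(x))\,dx,$$

where $\phi_0$ is $\phi_s$ at $s=0$. Hence $|G|\le\delta+V(2\delta)\le\alpha/2$ there for large $L$. Also $V(t-t_j)=0$ on $T_j$, so

$$D_j\ge\theta:=r^q|Q_*|V(\ell)\asymp\ell\quad\text{on }T_j.$$

*Condition (L2).* The function $D_j$ vanishes for $t<t_j-4\ell$. For $|t-t_j|\le4\ell$, (13) gives $|D_j|\le r^qV(6\ell)\le C\ell$. For larger $t$, we use Taylor's formula, in which the linear term vanishes because $\int B\,dx=0$. By (14),

$$|D_j(t)|\le C\ell^2/(t-t_j)\qquad(t_j+4\ell<t\le c_1/2).$$

On $[c_1/2,2c_1]$, we have $|D_j|\le C\ell^2$, since $V'$ and $V''$ are uniformly bounded on $[c_1/4,2c_1]$. Altogether, $\int D_j^2\,dm\le C\ell^3$.

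To bound the oscillations, fix $|p|\le\delta$ and consider the increments of $V$ over the intervals $T_j-p$. These intervals have length $\ell$ and spacing $\tau$, and they lie below $2\delta$. Let $\bar v(t)=C(t/\delta)^{1/a-1}$ be the decreasing majorant of $V'$ in (13). The first two intervals that meet $(0,\infty)$ each contribute at most $\int_0^\ell\bar v\,dm\le CM\ell$. Each later interval contributes at most $\ell/\tau$ times the integral of $\bar v$ over the interval of length $\tau$ immediately to its left. These later contributions sum to at most

$$\frac\ell\tau\int_0^{2\delta}\bar v\,dm\le CM\ell.$$

Taking $p=\phi_0(x)$ and integrating in $x$ gives $\sum_j\operatorname{osc}_{T_j}G\le CM\ell$.

Lemma 4 now yields $E_N\ge cM\ell^3$, with $\ell\asymp1/N$ and $M\asymp N^{\sigma_a}$. □

**Corollary 1** *Under Assumption 1, for all $k>d$,*

$$cN^{-3+(1-5/\sqrt d)_+d/k}\le E_N(\mathcal U_{k,d})\le CN^{-3+d/k}\log N.$$

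*If $d\ge5$, then also $E_N(\mathcal U_{k,d})\ge cN^{-3+(d-4)/(k+d-4)}$.*

*Proof* The upper bound is Theorem 1, and the last assertion is Theorem 4 with $a=2$. For $d\le25$, the first lower bound follows from Proposition 2. For $d\ge26$, choose an even $a$ with $\sqrt{d/2}\le a-1<\sqrt{d/2}+2$. Then $a<d/2$, and $k>d$ gives

$$\frac kd\,\sigma_a\ge\left(\frac d{d-2a}+\frac1{a-1}\right)^{-1}\ge1-\frac{2a}d-\frac1{a-1}\ge1-\frac{2\sqrt2}{\sqrt d}-\frac6d\ge1-\frac5{\sqrt d}.\qquad\square$$

## 7 Optimization

The consistency theorem in [12, Sect. 7] does not provide a rate. For smooth costs, the worst-case suboptimality of the computed decision is comparable to the quadrature error, even if we consider only affine problems in one variable.

**Proposition 3** *Let Assumption 1 hold, let $\mathcal C$ be $\mathcal U_{k,d}$ or $\mathcal G_{k,d}$, and let $\mu_N$ be any rule. Put $e=e(\mu_N,\mathcal C)$. If $J(Z_{\rm ad})\subset\mathcal C$ and $z_N$ minimizes $\mathcal R_N\circ J$ over $Z_{\rm ad}$, then*

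$$\mathcal R(J(z_N))-\inf_{z\in Z_{\rm ad}}\mathcal R(J(z))\le2e.$$

*Conversely, there is an affine map $J:[0,1]\to\mathcal C$ for which $z_N$ is unique and the left side is at least $e/4$.*

*Proof* For every feasible $z$,

$$\mathcal R(J(z_N))\le\mathcal R_N(J(z_N))+e\le\mathcal R_N(J(z))+e\le\mathcal R(J(z))+2e.$$

For the converse, note that $e>0$ by Proposition 2. Choose $X\in\mathcal C$ with $|\mathcal R(X)-\mathcal R_N(X)|\ge e/2$, and set

$$J(z)=zX+(1-z)\,\frac{\mathcal R(X)+\mathcal R_N(X)}2.$$

Contraction toward a constant in $[-1,1]$ preserves both $\|f\|_k\le1$ and (4), so $J(z)\in\mathcal C$. The functions $\mathcal R\circ J$ and $\mathcal R_N\circ J$ are affine, with opposite slopes of magnitude at least $e/4$. They are therefore minimized at opposite endpoints. □

**Remark 2** Suppose that $J(z)=f_z(\xi)$ with $\xi$ uniform on $[0,1]^d$, and that $\sup_z\|f_z\|_k<\infty$ for every $k$. By positive homogeneity, the rule of Sect. 5 then has suboptimality $O(N^{-3+\epsilon})$ for every $\epsilon>0$. No assumption on the critical points of $f_z$ is needed.

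## 8 Conclusions

For defining measures with bounded density, the accuracy of AVaR quadrature is governed by the ratio of the number of inputs to the smoothness of the cost. On $\mathcal G_{k,d}$ with $\Lambda$ sufficiently large, the optimal order is $3-d/k$ for all $k>d$, and a single graded Gauss rule attains it up to a logarithm. For uniform inputs, the optimal order is two if and only if $k\le d$. Above that threshold, its distance from three is $(1-O(d^{-1/2}))\,d/k$, uniformly in $k$.

We have not determined the exact order for uniform inputs in a fixed dimension when $k>d$, nor whether the logarithmic factors are necessary. Our lower bounds concern convex combinations of AVaRs fixed in advance, and do not cover rules adapted to the cost.

## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Bank. Finance **26**, 1505–1518 (2002)
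2. Almgren, F.J., Lieb, E.H.: Symmetric decreasing rearrangement is sometimes continuous. J. Am. Math. Soc. **2**, 683–773 (1989)
3. Bakhvalov, N.S.: On the approximate calculation of multiple integrals. Vestnik Moskov. Univ. Ser. Mat. Mekh. Astr. Fiz. Khim. **4**, 3–18 (1959)
4. Brass, H., Petras, K.: Quadrature Theory. American Mathematical Society, Providence (2011)
5. Cianchi, A.: Second-order derivatives and rearrangements. Duke Math. J. **105**, 355–385 (2000)
6. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. **156**, 311–348 (2011)
7. Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. **44**, 884–888 (2000)
8. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
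9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
10. Kiefer, J.: Optimum sequential search and approximation methods under minimum regularity assumptions. J. Soc. Ind. Appl. Math. **5**, 105–136 (1957)
11. Kosov, E.D.: Fractional smoothness of images of logarithmically concave measures under polynomials. arXiv:1605.00162 (2016)
12. Kouri, D.P.: Spectral risk measures: the risk quadrangle and optimal approximation. Math. Program. **174**, 525–552 (2019)
13. Li, M., Tong, X., Xu, H.: Randomization of spectral risk measure and distributional robustness. arXiv:2212.08871 (2022)
14. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
15. Novak, E.: Quadrature formulas for monotone functions. Proc. Am. Math. Soc. **115**, 59–68 (1992)
16. Novak, E.: Quadrature formulas for convex classes of functions. In: Numerical Integration IV, pp. 283–296. Birkhäuser, Basel (1993)
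17. Pandey, A.K., Prashanth, L.A., Bhat, S.P.: Estimation of spectral risk measures. arXiv:1912.10398 (2019)
18. Rosenblatt, M.: Remarks on a multivariate transformation. Ann. Math. Stat. **23**, 470–472 (1952)
19. Varchenko, A.N.: Newton polyhedra and estimation of oscillating integrals. Funct. Anal. Appl. **10**, 175–196 (1976)
20. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
21. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
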